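\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{The Worst-Case Growth Exponent of Equilibrium Costs in a Game for the Heat Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the two-person game of Wang, Yang and Yu for the heat equation when both control
bounds are fixed multiples of a large number $M$. At a Nash equilibrium, the distance from
the terminal state to each target is always $o(\sqrt M)$. We show that the exponent $1/2$
cannot be lowered in any dimension $d\geq2$: in a symmetric game with two adjacent control
regions and the targets $\pm1$, both distances equal $M^{1/2+o(1)}$. For $d\geq3$, zero
potential and two adjacent cubes, the same exponent is attained along a sequence of bounds
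without any symmetry, provided that the targets are continuous and differ at a suitable
common corner point.
\end{abstract}

\section{Introduction}

Let $\Omega\subset\R^d$ be a bounded domain of class $C^2$, let $T>0$, and let $\omega_1,\omega_2$
be disjoint nonempty open subsets of $\Omega$. The norm and the inner product of the real
space $L^2(\Omega)$ are written $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and $\chi_E$ is the
characteristic function of a set $E$. Given $a\in L^\infty(\Omega\times(0,T))$ and
$y_0\in L^2(\Omega)$, two players act on the solution $y(\cdot;u_1,u_2)$ of
\begin{equation}\label{state}
\left\{
\begin{array}{lll}
\partial_t y-\Delta y+a(x,t)y=\chi_{\omega_1}u_1+\chi_{\omega_2}u_2&\mbox{in}&\Omega\times(0,T),\\
y=0&\mbox{on}&\partial\Omega\times(0,T),\\
y(0)=y_0&\mbox{in}&\Omega.
\end{array}\right.
\end{equation}
Fix two weights $\mu_1,\mu_2>0$ and two different targets $y_1,y_2\in L^2(\Omega)$. For $M>0$,
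the $i$-th player picks a control in
\[
\mathcal U_i\triangleq\{u\in L^\infty(0,T;L^2(\Omega)):\|u(t)\|\leq\mu_iM\;\;\mbox{for a.e. }t\}
\]
and wishes to minimize the cost
\[
J_i(u_1,u_2)\triangleq\|y(T;u_1,u_2)-y_i\|.
\]
A pair $(u_1^*,u_2^*)\in\mathcal U_1\times\mathcal U_2$ is a Nash equilibrium if $u_1^*$ minimizes
$J_1(\cdot,u_2^*)$ over $\mathcal U_1$ and $u_2^*$ minimizes $J_2(u_1^*,\cdot)$ over $\mathcal U_2$.
Wang, Yang and Yu \cite{WYY} proved that an equilibrium always exists, and that in each
equilibrium at least one control is bang-bang. Their theorems give no estimate of how close
the players come to their targets. This leads to the following problem:\\

{\bf(P)}\;\;With all other data fixed, how fast can the costs at a Nash equilibrium grow
as $M\to\infty$?\\

The energy estimate for (\ref{state}) gives the bound $O(M)$. Our first result improves it.

\begin{Theorem}\label{upper}
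{\rm(i)} For each $M>0$, all Nash equilibria have the same terminal state $z_M$. The equilibrium
costs $J_i^*(M)\triangleq\|z_M-y_i\|$ satisfy $J_i^*(M)=o(\sqrt M)$ as $M\to\infty$.

{\rm(ii)} If $a=0$ and $y_1,y_2\in H^1(\Omega)$, then there is $C>0$ so that for all $M\geq2$,
\[
J_i^*(M)\leq C\frac{\sqrt M}{\log M}\quad(i=1,2)\qquad\mbox{and}\qquad
\|z_M\|_{L^2(\omega_1\cup\omega_2)}\leq C.
\]
\end{Theorem}

Nash equilibria for parabolic equations with a quadratic penalty on the controls were studied in
\cite{RGP}. Ramos \cite{Ramos} showed that, when the players observe the state in the same way,
they solve a single minimization problem, as in the potential games of \cite{MS}.
Theorem~\ref{upper} rests on a dual form of this idea. We identify $z_M$ as a proximal point,
in the sense of Moreau \cite{Moreau}, of a functional of the kind used for approximate
controllability in \cite{FPZ}.\\

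The second result, which is the main one, says that the exponent $1/2$ is optimal.
Let $\sigma$ be the reflection $(x_1,x_2,\dots,x_d)\mapsto(-x_1,x_2,\dots,x_d)$.

\begin{Theorem}\label{sym}
Let $d\geq2$, $a=0$, $y_0=0$, $y_1=1$, $y_2=-1$ and $\mu_1=\mu_2=1$. Suppose that
$0\in\Omega=\sigma\Omega$, that $\omega_2=\sigma\omega_1$, and that $\omega_1$ coincides with
$\{x_1>0,\,x_d>0\}$ in a neighbourhood of $0$. Then
\begin{equation}\label{limit}
\lim_{M\to\infty}\frac{\log J_i^*(M)}{\log M}=\frac12,\qquad i=1,2.
\end{equation}
Moreover, there are $K>0$ and a sequence $M_n\to\infty$ so that
\begin{equation}\label{polylog}
J_i^*(M_n)\geq\frac{\sqrt{M_n}}{(\log M_n)^K},\qquad i=1,2.
\end{equation}
\end{Theorem}

For instance, $\omega_1$ and $\omega_2$ may be two squares with a common side, placed
symmetrically inside a disc. In this game the pair $(0,0)$ costs each player $|\Omega|^{1/2}$
and minimizes $J_1+J_2$. Thus the price of anarchy (see \cite{KP}) is $M^{1/2+o(1)}$.
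By Theorem~\ref{upper}(ii), all of the growth takes place where neither player acts.\\

The third result shows that the exponent is not a product of symmetry.

\begin{Theorem}\label{gen}
Let $d\geq3$, $a=0$ and $0\in\Omega$. Suppose that, in a neighbourhood of $0$,
\[
\omega_1=\{x_1>0,\,x_{d-1}>0,\,x_d>0\},\qquad\omega_2=\{x_1<0,\,x_{d-1}>0,\,x_d>0\},
\]
and that $y_1-y_2$ is continuous there, with $(y_1-y_2)(0)\neq0$. Then, for every choice of
$T$, $y_0$, $\mu_1$ and $\mu_2$, both costs $J_i^*(M)$ tend to infinity as $M\to\infty$, and
(\ref{polylog}) holds for some $K>0$ and some sequence $M_n\to\infty$.
\end{Theorem}

In both theorems neither target is reached when $M$ is large. The argument of
\cite[Section 3]{WYY} then expresses both controls in terms of $z_M$, so the equilibrium is unique
and both players are bang-bang. Hence even these stronger forms of the conclusions
of \cite{WYY} imply no bound $O(M^\alpha)$ with $\alpha<1/2$.

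The approach of \cite{WYY} was extended to Stackelberg--Nash games for degenerate equations in
\cite{LWYZ}. Equilibria which deteriorate as the number of players grows were found in \cite{MR}
for a diffusive fishing model. We know of no earlier growth rate for {\bf(P)}.
We do not determine the exact power of the logarithm, and we prove no lower bound when $d=1$
or when the control regions are at a positive distance from each other.

Our lower bounds use large oscillating solutions which are almost invisible from the control
regions. Solutions of this kind are a known tool for bounding the cost of controllability from
below (see \cite{FZ1}). To obtain (\ref{limit}), their size must be optimal at the exponential scale.
We achieve this through an extremal problem for bounded holomorphic functions, whose value
never has to be computed. In Theorem~\ref{gen}, the idea of testing a corner against exponentials
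is borrowed from scattering theory \cite{BPS}.

Section 2 contains the proof of Theorem~\ref{upper}, and Section 3 constructs the test solutions.
Theorems~\ref{sym} and \ref{gen} are proved in Sections 4 and 5.

\section{Upper bound for the equilibrium costs}

For $\xi\in L^2(\Omega)$, let $S(s)\xi$ be the value at time $T-s$ of the solution of
$\partial_t\varphi+\Delta\varphi-a\varphi=0$ with zero boundary values and $\varphi(T)=\xi$.
When $a=0$, $S$ is the Dirichlet heat semigroup, defined for all $s\geq0$. We shall use the
following consequence of the $L^1$ observability inequality in \cite[Proposition 3.2]{FZ2}.

\begin{Lemma}\label{obs}
Let $a=0$. There is $C>0$ so that for $i=1,2$, $0<\tau\leq T$ and $\xi\in L^2(\Omega)$,
\[
\|S(\tau)\xi\|\leq e^{C/\tau}\int_0^\tau\|S(s)\xi\|_{L^2(\omega_i)}\dd s.
\]
\end{Lemma}

Set $\bar y\triangleq y(T;0,0)$ and
\[
F(\zeta)\triangleq\sum_{i=1}^2\mu_i\int_0^T\|S(s)(y_i-\zeta)\|_{L^2(\omega_i)}\dd s,
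\qquad\zeta\in L^2(\Omega).
\]

\noindent{\it Proof of Theorem~\ref{upper}.} There are three steps.\\

Step 1. We characterize the terminal state.

An equilibrium $(u_1^*,u_2^*)$ exists by \cite[Theorem 1.1]{WYY}. Let $z$ be its terminal state.
The first order condition for $J_i^2$ says that $u_i^*$ maximizes
$\int_0^T\langle\chi_{\omega_i}S(T-t)(y_i-z),u(t)\rangle\dd t$ over $u\in\mathcal U_i$.
Therefore the inequality
\[
\int_0^T\langle\chi_{\omega_i}S(T-t)(y_i-\zeta),u_i^*(t)\rangle\dd t
\leq\mu_iM\int_0^T\|S(s)(y_i-\zeta)\|_{L^2(\omega_i)}\dd s,
\]
which holds for all $\zeta$, is an equality for $\zeta=z$. We subtract the equality and sum over $i$.
Since $\sum_i\int_0^T\langle\chi_{\omega_i}S(T-t)\xi,u_i^*\rangle\dd t=\langle\xi,z-\bar y\rangle$,
we get
\begin{equation}\label{VI}
\langle z-\bar y,z-\zeta\rangle\leq M\big(F(\zeta)-F(z)\big)\quad\mbox{for all }\zeta\in L^2(\Omega).
\end{equation}
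Hence $z$ is the unique minimizer of $F(\zeta)+\|\zeta-\bar y\|^2/(2M)$. We call it $z_M$.
Comparison with $\zeta=\bar y$ gives
\begin{equation}\label{Fbound}
F(z_M)\leq F(\bar y).
\end{equation}

Step 2. We prove (i).

Let $V(M)$ be the above minimum, and let $R(M)\triangleq\|z_M-\bar y\|$. For $M<M'$, inserting each
minimizer in the other functional yields
\[
R(M)^2\leq\frac{V(M)-V(M')}{(2M)^{-1}-(2M')^{-1}}\leq R(M')^2.
\]
So $R$ is nondecreasing. Since $V(M')\to\inf F$ as $M'\to\infty$, it also follows that
\begin{equation}\label{tail}
\frac{R(M)^2}{2M}\leq\int_M^\infty\frac{R(M')^2}{2M'^2}\dd M'=V(M)-\inf F.
\end{equation}
The right side tends to $0$, and $|J_i^*(M)-R(M)|\leq\|y_i-\bar y\|$. This proves (i).\\

Step 3. We prove (ii).

Write $z=z_M$ and $\rho_i(s)=\|S(s)(y_i-z)\|_{L^2(\omega_i)}$. By (\ref{Fbound}) and Lemma~\ref{obs},
$\rho_i(s)\leq C$ for $s\geq T$. Since $y_i\in H^{1/4}(\Omega)=D((-\Delta)^{1/8})$, we have
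$\|\Delta S(s)y_i\|\leq Cs^{-7/8}$, and so $\int_0^T\|S(s)(y_i-S(h)y_i)\|\dd s\leq Ch$ for $h>0$.
Consequently,
\[
F(S(h)z)\leq Ch+\sum_i\mu_i\int_h^{T+h}\rho_i\dd s\leq F(z)+Ch-\sum_i\mu_i\int_0^h\rho_i\dd s.
\]
Take $\zeta=S(h)z$ in (\ref{VI}), divide by $h$ and let $h\to0$. As $z,\bar y\in H_0^1(\Omega)$, we obtain
\[
\int_\Omega\nabla(z-\bar y)\cdot\nabla z\dd x+M\sum_i\mu_i\|y_i-z\|_{L^2(\omega_i)}\leq CM.
\]
Thus $\|z\|_{L^2(\omega_1\cup\omega_2)}\leq C$ and $\|\nabla z\|\leq C\sqrt M$. Next, (\ref{Fbound})
and Lemma~\ref{obs} give $\|S(\tau)z\|\leq Ce^{C/\tau}$. Splitting the spectrum of $-\Delta$ at
$\tau^{-2}$, we find
\[
\|z\|\leq e^{1/\tau}\|S(\tau)z\|+\tau\|\nabla z\|\leq Ce^{(C+1)/\tau}+C\tau\sqrt M.
\]
For large $M$ we choose $\tau=4(C+1)/\log M$, and (ii) follows.\hfill$\Box$\\

We record another consequence of (\ref{tail}).

\begin{Lemma}\label{slow}
Suppose that $F(z_M)-\inf F\geq(\log M)^{-K_0}$ for some $K_0>0$ and all large $M$. Then
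$J_i^*(M)\to\infty$ for $i=1,2$, and (\ref{polylog}) holds.
\end{Lemma}

\begin{proof}
If $R(M)\leq\sqrt M(\log M)^{-K_0-1}$ for all large $M$, then (\ref{tail}) gives
$F(z_M)-\inf F\leq(\log M)^{-2K_0-1}$, a contradiction. This proves (\ref{polylog}) with $K=K_0+2$.
Since $R$ is nondecreasing, it tends to infinity.
\end{proof}

\section{Construction of test solutions}

From now on, the assumptions of Theorem~\ref{sym} or of Theorem~\ref{gen} hold. In the second case
we rotate the $(x_{d-1},x_d)$-plane so that the positive quadrant becomes $\{x_d>|x_{d-1}|\}$.
Fix $\delta>0$ so that the cube $[-4\delta,4\delta]^d$ lies in $\Omega$ and in the neighbourhood where
$\omega_1,\omega_2$ are prescribed. Within this cube, $x_d>0$ on both regions.

Let $N$ be a large parameter. We call $\zeta\in L^2(\Omega)$ {\it admissible} if
\[
\|\zeta\|\leq e^N\quad\mbox{and}\quad F(\zeta)\leq F(\bar y).
\]
Our aim is to lower $F(\zeta)$ by a negative power of $N$. Positive constants $C,c$ may change from
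line to line, but do not depend on $N$ or $\zeta$. The symbol $O(N^{-\infty})$ means $O(N^{-p})$ for
every $p$. We work in the variables
\[
s=\varrho^2t,\qquad x=\varrho X,\qquad X=(X',X_d),\qquad\varrho\triangleq N^{-50},
\]
and we set $\ell\triangleq\delta/\varrho$, $T'\triangleq T/\varrho^2$ and $W_i\triangleq\varrho^{-1}\omega_i$.
For an admissible $\zeta$, put
\[
\varphi_i(t,X)\triangleq[S(\varrho^2t)(y_i-\zeta)](\varrho X),\qquad
r_i(t)\triangleq\|\varphi_i(t)\|_{L^2(W_i)}.
\]
Then
\begin{equation}\label{rbound}
F(\zeta)=\varrho^{2+d/2}\sum_i\mu_i\int_0^{T'}r_i\dd t,\qquad\int_0^{T'}r_i\dd t\leq N^C.
\end{equation}

We write $p_t$ for the Gauss kernel and $e^{t\Delta}$ for the heat semigroup on the whole space, in any
dimension. Let $\phi_i(t)\triangleq e^{t\Delta}\varphi_i(0)$, the datum being extended by zero.
If $|X|_\infty\leq2\ell$ and $t\leq\ell$, the maximum principle shows that the Dirichlet heat kernel of
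$\varrho^{-1}\Omega$ with pole $X$ differs from the Gauss kernel by at most $Ce^{-\ell/4}$. Hence
\begin{equation}\label{free}
|\varphi_i-\phi_i|\leq e^{-c\ell}\quad\mbox{on}\quad
\mathcal B\triangleq\{0<t<\ell,\;|X|_\infty<2\ell\}.
\end{equation}

For $Y,\tau>0$, let $P_\tau(Y)\triangleq(4\pi\tau^3)^{-1/2}Ye^{-Y^2/(4\tau)}$. Recall that
\begin{equation}\label{poisson}
\int_0^\infty e^{-k^2\tau}P_\tau(Y)\dd\tau=e^{-kY}\quad(k\geq0),\qquad
\int_0^\infty P_\tau(Y)\dd Y=(\pi\tau)^{-1/2}.
\end{equation}
Finally, let $\mathcal H$ be the set of bounded holomorphic functions on $\{\mathrm{Re}\,t>0\}$ which are
real on $(0,\infty)$, and let $q(t)\triangleq t^{3/2}(1+t)^{-2}\leq1$.

\begin{Lemma}\label{test}
Let $H\in\mathcal H$, and let $\beta$ be a real Schwartz function on $\R^{d-1}$ whose Fourier transform
vanishes on the unit ball. Suppose that
\[
\|H\|_\infty+\|\widehat\beta\|_{L^1}\leq e^{N^{21}},\qquad
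|\beta(X')|\leq e^{-N^{23}}\;\;\mbox{for }|X'|_\infty\geq\ell.
\]
Then there is $\xi\in L^2(\Omega)$, with $\|\xi\|\leq N^C\|\beta\|_\infty\|H\|_\infty$, so that
$\theta(t,X)\triangleq[S(\varrho^2t)\xi](\varrho X)$ satisfies
\[
\theta(t,X)=\chi_{\mathcal B}(t,X)\,(e^{t\Delta}\beta)(X')\,\Theta(t,X_d)+O(e^{-N^{22}})
\]
uniformly on $(0,T')\times(W_1\cup W_2)$, where
\[
\Theta(t,Y)\triangleq\int_0^tP_\tau(Y)\,(qH)(t-\tau)\dd\tau,\qquad Y>0.
\]
If $\beta$ is odd in $X_1$, then $\xi$ is odd in $x_1$.
\end{Lemma}

\begin{proof}
For $v\geq0$, set
\[
g(v)=\frac1{2\pi\mathrm i}\int_{\mathrm{Re}\,w=\gamma}e^{vw}\frac{H(1/w)}{(1+w)^2}\dd w.
\]
This function is real and independent of $\gamma>0$, and its Laplace transform is $H(1/w)(1+w)^{-2}$.
Letting $\gamma\to0$, we see that $|g|\leq\|H\|_\infty/2$. Define $f=0$ on $[0,\infty)$ and
$f(-Y)=\sqrt\pi\,Yg(Y^2/4)$ for $Y>0$. Then $|f(-Y)|\leq Y\|H\|_\infty$, and the substitution $v=Y^2/4$ gives
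\[
(e^{t\Delta}f)(0)=t^{-1/2}\int_0^\infty e^{-v/t}g(v)\dd v=q(t)H(t).
\]
For $Y,Y'>0$ we have $p_t(Y+Y')=\int_0^tP_\tau(Y)p_{t-\tau}(Y')\dd\tau$, as one checks by taking
Laplace transforms. Therefore $e^{t\Delta}f=\Theta(t)$ on $(0,\infty)$.

Let $\xi(\varrho X)=\beta(X')f(X_d)$ for $|X|_\infty<\ell$, and $\xi=0$ elsewhere. This function has the
stated norm and parity. Let $\theta^\flat$ be the solution on $\R^d$ with datum $\xi(\varrho\,\cdot)$.
By the decay of $\beta$,
\[
\theta^\flat=(e^{t\Delta}\beta)(X')\,\big(e^{t\Delta}(\chi_{(-\ell,0)}f)\big)(X_d)+O(e^{-N^{22}})
\]
everywhere. For $t\geq\ell$ the first factor is at most $e^{N^{21}-\ell}$, by the condition on
$\widehat\beta$. For $t<\ell$ and $|X|_\infty\geq2\ell$, the Gaussian tail gives
$|\theta^\flat|\leq e^{-c\ell}$. Hence $\theta^\flat=O(e^{-N^{22}})$ outside $\mathcal B$, and in particular
on the lateral boundary. By the maximum principle, $\theta-\theta^\flat=O(e^{-N^{22}})$.
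Finally, for $X_d>0$ and $t<\ell$, removing $\chi_{(-\ell,0)}$ changes the product by at most $e^{-c\ell}$.
\end{proof}

Note that if $m(t)=q(t)e^{-k^2t}H(t)$, then
\begin{equation}\label{Pk}
e^{-k^2t}\Theta(t,Y)=\mathcal P_km(t,Y)\triangleq\int_0^te^{-k^2\tau}P_\tau(Y)m(t-\tau)\dd\tau.
\end{equation}

The functions $\beta$ will be built from one classical function. Let $\psi(Y)$ be the multiple of
$\prod_{n\geq1}\sin(a_nY)/(a_nY)$, with $a_n=\frac13n^{-3/2}$, whose integral is $1$. It is even,
$\widehat\psi$ is smooth, nonnegative and supported in $[-1,1]$, and
\begin{equation}\label{bump}
|\psi(Y+\mathrm iY')|\leq Ce^{|Y'|-\sqrt{|Y|}}.
\end{equation}
The last bound follows from $|\sin w/w|\leq e^{|\mathrm{Im}\,w|}\min(1,|w|^{-1})$. In several
variables, $\psi$ stands for the tensor product.

Replacing $\zeta$ by $\zeta+\lambda\xi$, with $0<\lambda\leq1$, replaces $\varphi_i$ by
$\varphi_i-\lambda\theta$. Since $(0,T')\times W_i$ has measure at most $N^C$, a uniform error
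$O(N^{-\infty})$ in $\theta$ changes $F(\zeta+\lambda\xi)$ by $O(N^{-\infty})$. We may therefore
work with an approximation $\theta^\circ$ of $\theta$. Put
\[
I(t)\triangleq\int_{W_1}\varphi_1(t)\theta^\circ(t)\dd X,\qquad n(t)\triangleq\|\theta^\circ(t)\|_{L^2(W_1)}.
\]
For any measurable $E\subset\{r_1>0\}$, the concavity of the square root gives
\begin{equation}\label{gain}
\int_0^{T'}\big(r_1-\|\varphi_1-\lambda\theta^\circ\|_{L^2(W_1)}\big)\dd t
\geq\lambda\int_E\frac{2I-\lambda n^2}{2r_1}\dd t-\lambda\int_{(0,T')\setminus E}n\dd t.
\end{equation}

\section{Optimality of the exponent}

The proof of Theorem~\ref{sym} needs two lemmas. The point of the first is that the same
constant $\kappa$ appears in both of its parts.

\begin{Lemma}\label{extremal}
There is $\kappa\geq1$ with the following property. For each $\varepsilon\in(0,1/6)$, there are
$b_0,c>0$ and $t_1>1$ so that for all large $b\in2b_0\mathbb N$:
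\begin{itemize}
\item[(i)] If $h\in\mathcal H$, $\|h\|_\infty\leq e^{(\kappa-2\varepsilon)b}$ and $e^{-bt}|h(t)|\leq1$ on $(0,1]$,
then $e^{-bt}|h(t)|\leq e^{-cb}$ on $[1,\infty)$.
\item[(ii)] There is $H\in\mathcal H$ with $\|H\|_\infty\leq e^{(\kappa+\varepsilon)b}$ so that $e^{-bt}H(t)$
lies in $[0,1]$ for $t>0$, is at most $e^{-cb}$ on $(0,1]$, and is at least $1/2$ for $|t-t_1|\leq c/b$.
\end{itemize}
\end{Lemma}

\begin{proof}
Let $\kappa$ be the infimum of $b^{-1}\log\|h\|_\infty$ over all $h\in\mathcal H$ and $b>0$ with
\begin{equation}\label{pair}
\sup_{0<t\leq1}e^{-bt}|h(t)|<1<\sup_{t>1}e^{-bt}|h(t)|.
\end{equation}
Such pairs exist, for example $h(t)=e^{9/2-4/t}$ and $b=1$. The second inequality in (\ref{pair})
shows that $\kappa\geq1$.

(i) Fix $t_0\in(1-\varepsilon/\kappa,1)$, and set
\[
\widetilde h(t)=\tfrac12h(t_0t)e^{\varepsilon b(1-1/t)},\qquad\widetilde b=t_0b.
\]
Then $\|\widetilde h\|_\infty\leq e^{(\kappa-\varepsilon)b}<e^{\kappa\widetilde b}$, so
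$(\widetilde h,\widetilde b)$ does not satisfy (\ref{pair}). It satisfies the first inequality there,
and hence the second one fails. For $t\geq1/t_0$ this gives
$e^{-bt_0t}|h(t_0t)|\leq2e^{-\varepsilon(1-t_0)b}$.

(ii) Choose $(h_0,b_0)$ satisfying (\ref{pair}) with $\|h_0\|_\infty\leq e^{(\kappa+\varepsilon)b_0}$.
After dividing $h_0$ by a number larger than $1$, the function $e^{-b_0t}|h_0(t)|$ has maximum $1$,
attained at some $t_1>1$. Its supremum on $(0,1]$ is less than $1$, and it is at least $1-C|t-t_1|$
near $t_1$. For $b=2jb_0$, take $H=h_0^{2j}$.
\end{proof}

\begin{Lemma}\label{descent}
Under the assumptions of Theorem~\ref{sym}, let $\varepsilon\in(0,1/6)$. There is $K_0>0$ so that, for all
large $N$ and every admissible $\zeta$ which is odd in $x_1$, one can find $\widetilde\zeta\in L^2(\Omega)$ with
\[
\|\widetilde\zeta-\zeta\|\leq e^{(1+9\varepsilon)N}\quad\mbox{and}\quad
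F(\widetilde\zeta)\leq F(\zeta)-N^{-K_0}.
\]
\end{Lemma}

\begin{proof}
Constants may now depend on $\varepsilon$. Let $b$ be the least element of $2b_0\mathbb N$ with
$(\kappa-3\varepsilon)b\geq N$, and let $k=\sqrt b$. We proceed in three steps.\\

Step 1. We choose the perturbation.

Apply Lemma~\ref{test} to the function $H$ of Lemma~\ref{extremal}(ii) and to
\[
\beta(X')=\sin\big((k+N^{-2})X_1\big)\,\psi(N^{-2}X').
\]
The required decay follows from (\ref{bump}). Since $(\kappa+\varepsilon)/(\kappa-3\varepsilon)\leq1+8\varepsilon$,
we obtain an odd function $\xi$ with $\|\xi\|\leq e^{(1+9\varepsilon)N}$. By (\ref{Pk}), the main term of
$\theta$ on $\mathcal B$ is $B(t,X')\vartheta(t,X_d)$, where
\[
B(t)\triangleq e^{bt}e^{t\Delta}\beta,\qquad\vartheta\triangleq\mathcal P_km,\qquad
m(t)\triangleq q(t)e^{-bt}H(t).
\]

The support of $\widehat\beta$ lies in $\{|\eta|^2\geq b\}$. Hence
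\begin{equation}\label{Bbound}
\|B(t)\|_{L^2}+\|B(t)\|_\infty\leq N^C\quad\mbox{for }\mathrm{Re}\,t\geq0.
\end{equation}
For $0<t\leq N$, (\ref{bump}) and the Gaussian tail show that the $L^1$ and $L^2$ norms of $B(t)$ on
$\{|X'|_\infty\geq2\ell\}$ are $O(e^{-N^{22}})$. For these $t$, with $k_\eta=k+N^{-2}(1+\eta)$, we also have
\begin{equation}\label{Bint}
\int_{X_1>0}B(t,X')\dd X'=\frac{N^{2(d-2)}}{2\pi}\int_{-1}^1
\frac{e^{-t(k_\eta^2-b)}}{k_\eta}\,\widehat\psi(\eta)\dd\eta\in[N^{-C},N^C],
\end{equation}
because $0\leq t(k_\eta^2-b)\leq1$.

By (\ref{poisson}) and Lemma~\ref{extremal}(ii), $0\leq\vartheta\leq e^{-kX_d}$. Moreover,
$\vartheta\leq e^{-cN}$ for $t\leq1$, and $\vartheta\leq\|H\|_\infty e^{-bt}\leq e^{-N}$ for $t\geq N$.
On $(0,T')\times W_1$, we may thus take
\[
\theta^\circ=\chi_{[1,N]}(t)\,\chi_{\mathcal B}\,B\vartheta.
\]
For $1\leq t\leq N$, put
\[
\Pi(t)\triangleq\int_{X_1>0}B(t,X')\dd X'\int_0^\infty\vartheta(t,Y)\dd Y.
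\]
Since $\vartheta^2\leq\vartheta$, (\ref{Bbound}) and (\ref{Bint}) give the first inequality in
\begin{equation}\label{Pi}
n^2\leq N^C\Pi\;\;\mbox{on }[1,N],\qquad\Pi\geq N^{-C}\;\;\mbox{on }[t_1,t_1+c/b].
\end{equation}
The second follows from (\ref{Bint}), the lower bound in Lemma~\ref{extremal}(ii), and the identity
$\int_0^\infty\vartheta\dd Y=\int_0^t(\pi\tau)^{-1/2}e^{-b\tau}m(t-\tau)\dd\tau$.\\

Step 2. We show that $\zeta$ hardly interacts with $B$ after time $1$.

Let $\zeta^\flat(t)=e^{t\Delta}[\zeta(\varrho\,\cdot)]$, which is odd in $X_1$. By (\ref{free}),
\begin{equation}\label{onezeta}
\varphi_1=1-\zeta^\flat+O(e^{-c\ell})\quad\mbox{on }\mathcal B.
\end{equation}
Define
\[
Z(t,X_d)\triangleq\int_{X_1>0}\zeta^\flat(t,X)B(t,X')\dd X'
=\frac12\int_{\R^{d-1}}\zeta^\flat(t,X)B(t,X')\dd X'.
\]
This is a holomorphic function on $\{\mathrm{Re}\,t>0\}$ with values in $L^2(\R)$. It involves only
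frequencies of $\zeta^\flat$ with $|\eta|^2\geq b$. So Plancherel's theorem and (\ref{Bbound}) yield
\[
\|Z(t)\|_{L^2(\R)}\leq N^Ce^Ne^{-b\,\mathrm{Re}\,t}.
\]
For $0<t\leq2$, (\ref{onezeta}) and the tail bound for $B$ give
$\|Z(t)\|_{L^2(0,2\ell)}\leq N^C(r_1(t)+1)$. By (\ref{rbound}), there is $C_1>0$ with
$\int_0^2\|Z(t)\|_{L^2(0,2\ell)}\dd t\leq N^{C_1}$.

Now let $g$ be a real function in the unit ball of $L^\infty(0,1;L^2(0,2\ell))$, and set
\[
h(t)=N^{-C_1}e^{bt}\int_0^1\!\!\int_0^{2\ell}Z(t+\tau,Y)g(\tau,Y)\dd Y\dd\tau.
\]
Then $h\in\mathcal H$, $\|h\|_\infty\leq N^Ce^N\leq e^{(\kappa-2\varepsilon)b}$, and $e^{-bt}|h(t)|\leq1$ on $(0,1]$.
We apply Lemma~\ref{extremal}(i), take the supremum over $g$, and sum over the integers $t\in[1,N]$.
The result is
\begin{equation}\label{defect}
\int_1^ND(t)\dd t\leq e^{-cN},\qquad\mbox{where }D(t)\triangleq\|Z(t)\|_{L^2(0,2\ell)}+e^{-N}.
\end{equation}

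Step 3. We estimate the decrease of $F$.

By (\ref{onezeta}) and the tail bounds for $B$ and $\vartheta$, we have $|I-\Pi|\leq D$ on $[1,N]$. Let
\[
E=\{t\in[1,N]:\Pi(t)\geq2D(t)\}.
\]
On $[1,N]\setminus E$, (\ref{Pi}) gives $n\leq N^C\sqrt D$. By (\ref{defect}), the last integral in
(\ref{gain}) is then $O(e^{-cN})$. On $E$ we have $I\geq\Pi/2>0$, so that $r_1>0$.
By (\ref{Pi}), we can fix $\lambda=N^{-C}$ so that $2I-\lambda n^2\geq\Pi/2$ on $E$.
By (\ref{rbound}), (\ref{Pi}), (\ref{defect}) and Chebyshev's inequality, at least half of the interval
$[t_1,t_1+c/b]$ consists of points of $E$ at which $r_1\leq N^C$. Hence the right side of (\ref{gain})
is at least $N^{-C}$.

For an odd argument, the two terms of $F$ are equal. Thus $\widetilde\zeta=\zeta+\lambda\xi$ has the
required properties.
\end{proof}

\noindent{\it Proof of Theorem~\ref{sym}.}
Here $\bar y=0$. The map $\zeta\mapsto-\zeta\circ\sigma$ preserves the norm and exchanges the two terms
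of $F$. By the uniqueness of the minimizer, $z_M$ is odd in $x_1$.

Fix $\varepsilon\in(0,1/6)$ and define $N$ by $M=e^{(2+10\varepsilon)N}$. Suppose that $\|z_M\|\leq e^N$.
Then $z_M$ is admissible, by (\ref{Fbound}). Inserting in (\ref{VI}) the function $\widetilde\zeta$ given by
Lemma~\ref{descent}, we get
\[
MN^{-K_0}\leq\langle z_M,\widetilde\zeta-z_M\rangle\leq e^{(2+9\varepsilon)N}.
\]
This is false for large $M$. Hence $\|z_M\|>M^{1/(2+10\varepsilon)}$ for all large $M$. Since $\varepsilon$
is arbitrary, this and Theorem~\ref{upper} prove (\ref{limit}).

Next take $N=\log M$. By Theorem~\ref{upper}, $z_M$ is admissible for large $M$. Lemma~\ref{descent} gives
$F(z_M)-\inf F\geq(\log M)^{-K_0}$, and (\ref{polylog}) follows from Lemma~\ref{slow}.\hfill$\Box$

\section{Lower bound without symmetry}

We shall use Markov's inequality in several variables, taken from \cite{Wilhelmsen}.

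\begin{Lemma}\label{markov}
Let $\mathcal K\subset\R^p$ be a compact convex set with nonempty interior. There is $C>0$ so that
every real polynomial $Q$ of degree at most $j$, with $j\geq1$, satisfies
$\max_{\mathcal K}|\nabla Q|\leq Cj^2\max_{\mathcal K}|Q|$.
\end{Lemma}

In particular, $|Q|$ is at least half of its maximum on the part of $\mathcal K$ within distance
$cj^{-2}$ of a maximum point. Hence
\begin{equation}\label{nik}
\max_{\mathcal K}|Q|\leq Cj^{2p}\int_{\mathcal K}|Q|.
\end{equation}

\noindent{\it Proof of Theorem~\ref{gen}.}
As above, $z_M$ is admissible for $N=\log M$ when $M$ is large. By Lemma~\ref{slow}, it is enough to find
$K_0$ so that
\begin{equation}\label{goal}
F(\zeta)-\inf F\geq N^{-K_0}\quad\mbox{for all large $N$ and all admissible }\zeta.
\end{equation}
Write $X=(X'',Y)$ with $X''\in\R^{d-2}$ and $Y=(Y_1,Y_2)=(X_{d-1},X_d)$. Let
$\Gamma=\{Y_2\geq|Y_1|\}$ and $U=[0,1]^{d-2}$. The proof of (\ref{goal}) takes four steps.\\

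Step 1. We find a piece of an edge on which an adjoint state is not small.

As $N\to\infty$, $\phi_1(1,0)-\phi_2(1,0)$ tends to $(y_1-y_2)(0)\neq0$. After exchanging the players and
reflecting $x_1$ if necessary, we may assume that $|\phi_1(1,0)|\geq c$. The function $\phi_1$ extends
holomorphically to the polydisc $\{|t-3/2|\leq1,\,|X|_\infty\leq2\}$, where it is bounded by $N^Ce^N$.
By Cauchy's estimates and (\ref{free}), a Taylor polynomial $Q$ of degree at most $CN$ satisfies
\[
|\varphi_1-Q|\leq e^{-N}\quad\mbox{on}\quad
\mathcal K\triangleq[1,2]\times U\times(\Gamma\cap\{Y_2\leq1\})\subset[1,2]\times\overline{W_1}.
\]

Let $Q_0(t,X'')=Q(t,X'',0)$ and $\Lambda=\max_{[1,2]\times U}|Q_0|$. Then $\Lambda\geq c$, and
Lemma~\ref{markov} gives
\begin{equation}\label{Q0}
|\nabla Q_0|\leq C\Lambda N^2\quad\mbox{on }[1,2]\times U.
\end{equation}
So there is a point $(t_*,X_*)$ of this cube, at distance at least $cN^{-2}$ from its boundary, with
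$|Q_0(t_*,X_*)|\geq\Lambda/2$. We assume that this value is positive; otherwise we change the sign of the
perturbation below. Let $E=\{|t-t_*|\leq N^{-7}\}$, so that $Q_0(t,X_*)\geq c$ on $E$.
We now use (\ref{rbound}), Lemma~\ref{markov}, and (\ref{nik}) both on $\mathcal K$ and on its time slices.
They give a constant $C_0$ so that
\begin{equation}\label{C0}
\int_0^{T'}r_1\dd t\leq N^{C_0},\qquad r_1\geq N^{-C_0}\;\mbox{on }E,\qquad
\max_{\mathcal K}|\partial^\alpha Q|\leq C_\alpha N^{C_0+2|\alpha|}
\end{equation}
for all multi-indices $\alpha$. Fix an integer $L$ with $5L>3C_0+20$. From here on, constants other than
$C_0$ may depend on $L$.\\

Step 2. We choose the perturbation.

Let $k=N^{10}$ and $\nu=N^3$. Let $\gamma_1,\dots,\gamma_L$ be the weights of Richardson extrapolation,
that is, the solution of the Vandermonde system
\begin{equation}\label{rich}
\sum_{j=1}^L\gamma_j=1,\qquad\sum_{j=1}^L\gamma_jj^{-l}=0\quad(1\leq l<L).
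\end{equation}
Define
\[
m(t)=q(t)e^{-L^2k^2(t-t_*)^2/t}\;\;\mbox{for }t>0,\qquad m(t)=0\;\;\mbox{for }t\leq0,
\]
\[
A(t)=e^{(t-t_*)\Delta}\big[\nu^{d-2}\psi(\nu(\cdot-X_*))\big]\;\;\mbox{on }\R^{d-2},\qquad
\Psi=\chi_{[-\ell/2,\ell/2]}*\psi\;\;\mbox{on }\R.
\]
The function $A(t)$ is defined for all real $t$, since $\widehat\psi$ has compact support.
For $1\leq j\leq L$, put
\[
H_j(t)=e^{j^2k^2t-L^2k^2(t-t_*)^2/t},\qquad\beta_j(X')=A(0,X'')\cos(jkY_1)\Psi(Y_1).
\]

These functions satisfy the assumptions of Lemma~\ref{test}. Indeed, $\|H_j\|_\infty\leq e^{4L^2N^{20}}$,
$\|\widehat\beta_j\|_{L^1}\leq e^{CN^6}$, and $|\eta_{d-1}|\geq k-1$ on the support of $\widehat\beta_j$.
Moreover, $|\beta_j|\leq e^{CN^6-c\sqrt\ell}$ for $|X'|_\infty\geq\ell$. This follows from (\ref{bump}) and from
the formula $(e^{-t\Delta}f)(X'')=\int f(X''+\mathrm iv)p_t(v)\dd v$, valid for Schwartz functions $f$ with
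compactly supported Fourier transform.

Let $\xi_j$ and $\Theta_j$ be given by Lemma~\ref{test}, and let $\xi=\sum_j\gamma_j(jk)^2\xi_j$.
On the part of $\mathcal B$ where $Y\in\Gamma$, we may replace $\Psi$ by $1$ in the main term, with an error
$O(e^{-N^{22}})$. In fact, if $|Y_1|\leq\ell/4$, this changes $e^{t\Delta}\beta_j$ by $O(e^{-c\sqrt\ell})$.
If $|Y_1|>\ell/4$, then $Y_2>\ell/4$ and $\Theta_j\leq e^{-c\ell}$. By (\ref{Pk}), the solution associated
with $\xi$ thus satisfies
\begin{equation}\label{theta}
\theta=\chi_{\mathcal B}\,A(t,X'')\sum_{j=1}^L\gamma_j(jk)^2\cos(jkY_1)\,\mathcal P_{jk}m(t,Y_2)+O(N^{-\infty})
\end{equation}
on $(0,T')\times(W_1\cup W_2)$.\\

Step 3. We show that $\theta$ is concentrated near $(t_*,X_*,0)$.

By (\ref{poisson}) and the Fourier representation of $A$,
\[
0\leq\mathcal P_{jk}m(t,Y_2)\leq e^{-kY_2/2}\sup_{\tau\geq0}e^{-3k^2\tau/4}m(t-\tau),\qquad
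|A(t)|\leq N^Ce^{d\nu^2(t_*-t)_+}.
\]
If $t<t_*-N^{-7}$, the supremum is at most $e^{-k^2(t_*-t)^2/2}$. If $t>t_*+N^{-7}$, it is at most
$e^{-cN^6}$, as one sees by separating $\tau\geq N^{-7}/2$ from $\tau<N^{-7}/2$.
In both cases the main term in (\ref{theta}) is $O(e^{-cN^6})$.

For $t\in E$ we have $\nu^2|t-t_*|\leq1$. Hence
\begin{equation}\label{At}
A(t,X'')=\nu^{d-2}\psi_t\big(\nu(X''-X_*)\big),
\end{equation}
where the functions $\psi_t$ have integral $1$ and stay in a fixed bounded subset of the Schwartz space.
As $\nu\,\mathrm{dist}(X_*,\partial U)\geq cN$, the $L^1$ and $L^\infty$ norms of $A(t)$ outside $U$ are
$O(N^{-\infty})$.

Fix a smooth function $g$ with $g=1$ on $[0,1/2]$ and $g=0$ on $[1,\infty)$. By the above, we may take for
$\theta^\circ$ the main term of (\ref{theta}) multiplied by $\chi_E(t)\chi_U(X'')g(Y_2)$. This function is
bounded by $N^C$. On $W_1$ it is supported in $\mathcal K$, and on $W_2$ it vanishes.\\

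Step 4. We estimate the decrease of $F$.

Let $t\in E$. We replace $\varphi_1$ by $Q$ in $I(t)$ and rescale $Y$ and $\tau$ in each term. This gives
\[
I(t)=\int_UA(t,X'')\sum_{j=1}^L\gamma_jG\Big(\frac1{jk}\Big)\dd X''+O(N^{-\infty}),
\]
where, for fixed $(t,X'')$,
\[
G(h)\triangleq\int_\Gamma\int_0^\infty\cos(Y_1)\,e^{-\tau}P_\tau(Y_2)\,m(t-h^2\tau)\,g(hY_2)\,Q(t,X'',hY)\dd\tau\dd Y.
\]
Since $\int_\Gamma\cos(Y_1)e^{-Y_2}\dd Y=1$, we have $G(0)=m(t)Q_0(t,X'')$.

On $(-\infty,2]$, $|m^{(p)}|\leq C_pk^p$ for all $p$. Thus, for $0\leq h\leq1/k$ and $l\leq L$,
\[
|\partial_h^l[m(t-h^2\tau)]|\leq C\sum_{l/2\leq p\leq l}k^p\tau^ph^{2p-l}\leq C(1+\tau)^lk^{l/2}.
\]
By (\ref{C0}) and $N^2\leq k^{1/2}$, we also have
\[
|\partial_h^l[g(hY_2)Q(t,X'',hY)]|\leq C|Y|^lN^{C_0}k^{l/2}.
\]
The measure $e^{-\tau}P_\tau(Y_2)\dd\tau\dd Y$ on $(0,\infty)\times\Gamma$ has finite moments of all orders.
Therefore $|G^{(L)}|\leq CN^{C_0}k^{L/2}$ on $[0,1/k]$. Taylor's formula and (\ref{rich}) now yield
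\[
\sum_{j=1}^L\gamma_jG\Big(\frac1{jk}\Big)=m(t)Q_0(t,X'')+O(N^{C_0-5L}).
\]
By (\ref{Q0}) and (\ref{At}), $\int_UA\,Q_0\dd X''=Q_0(t_*,X_*)+O(\Lambda/N)\geq c$. Hence
\[
I(t)\geq c\,m(t)-CN^{C_0-5L}\quad\mbox{on }E.
\]

On the interval $|t-t_*|\leq1/k$ we have $m\geq c$. By the Cauchy--Schwarz inequality and (\ref{C0}),
the integral of $1/r_1$ over this interval is at least $k^{-2}N^{-C_0}$. From (\ref{C0}) and the choice
of $L$, we conclude that
\[
\int_E\frac I{r_1}\dd t\geq cN^{-20-C_0}-CN^{2C_0-5L}\geq\frac c2N^{-20-C_0}.
\]
On the other hand, $n^2/r_1\leq N^C$ on $E$, and $n=0$ outside $E$. So for a suitable $\lambda=N^{-C}$,
the right side of (\ref{gain}) is at least a fixed negative power of $N$. When $\zeta$ is replaced by
$\zeta+\lambda\xi$, the second term of $F$ changes only by $O(N^{-\infty})$. This proves (\ref{goal}),
and with it Theorem~\ref{gen}.\hfill$\Box$

\begin{thebibliography}{99}

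\bibitem{BPS} E. Bl{\aa}sten, L. P\"aiv\"arinta and J. Sylvester, Corners always scatter,
Comm. Math. Phys., 331 (2014), 725--753.

\bibitem{FPZ} C. Fabre, J.-P. Puel and E. Zuazua, Approximate controllability of the semilinear heat
equation, Proc. Roy. Soc. Edinburgh Sect. A, 125 (1995), 31--61.

\bibitem{FZ1} E. Fern\'andez-Cara and E. Zuazua, The cost of approximate controllability for heat
equations: the linear case, Adv. Differential Equations, 5 (2000), 465--514.

\bibitem{FZ2} E. Fern\'andez-Cara and E. Zuazua, Null and approximate controllability for weakly blowing up
semilinear heat equations, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire, 17 (2000), 583--616.

\bibitem{KP} E. Koutsoupias and C. Papadimitriou, Worst-case equilibria, in STACS 99,
Lecture Notes in Comput. Sci. 1563, Springer, 1999, 404--413.

\bibitem{LWYZ} Y. Liu, W. Wu, D. Yang and C. Zhang, Observability inequality from measurable sets and the
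Stackelberg--Nash game problem for degenerate parabolic equations, arXiv:2306.08518.

\bibitem{MR} I. Mazari and D. Ruiz-Balet, Spatial ecology, optimal control and game theoretical fishing
problems, arXiv:2203.11844.

\bibitem{MS} D. Monderer and L. S. Shapley, Potential games, Games Econom. Behav., 14 (1996), 124--143.

\bibitem{Moreau} J.-J. Moreau, Proximit\'e et dualit\'e dans un espace hilbertien,
Bull. Soc. Math. France, 93 (1965), 273--299.

\bibitem{Ramos} A. M. Ramos, Nash equilibria strategies and equivalent single-objective optimization
problems. The case of linear partial differential equations, arXiv:1908.11858.

\bibitem{RGP} A. M. Ramos, R. Glowinski and J. Periaux, Nash equilibria for the multiobjective control of
linear partial differential equations, J. Optim. Theory Appl., 112 (2002), 457--498.

\bibitem{WYY} L. Wang, D. Yang and Z. Yu, A game problem for heat equation, arXiv:1802.08412.

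\bibitem{Wilhelmsen} D. R. Wilhelmsen, A Markov inequality in several dimensions,
J. Approx. Theory, 11 (1974), 216--220.

\end{thebibliography}

\end{document}
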